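# Does Compression Loss Compound over Adaptive Networks?

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the ACTC (adapt-compress-then-combine) diffusion strategy, the information in a data sample is compressed again by every agent that relays it. One unbiased compression can multiply a second moment by $1+\omega$. We ask how many times a network of $N$ agents pays this factor. With fixed combination weights, it pays once. If the damping parameter satisfies $\gamma\triangleq\zeta(1+\omega)<1$, compression multiplies each agent's worst-case steady-state error by at most $(1+\omega)/(1-\gamma)$. This holds on every strongly connected directed network and for all locally stable step-sizes, with no remainder term, and the constant is optimal up to a factor $1-\zeta$. With switching weights, the loss does compound. The worst schedule pays the factor $1+(1+o(1))\ln N/\ln(1/\zeta)$ times, where $o(1)$ vanishes with $\zeta$, and can lose almost the entire benefit of cooperation. The first result rests on a square-function inequality for nonreversible Markov chains, and the second on hypercontractivity.

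## I. Introduction

Diffusion strategies let a network estimate a model from streaming data through local exchanges. When these exchanges are compressed, one agent's data reach a distant agent only after crossing many encoders. A cascade of $n$ unbiased encoders with relative variance $\omega$ can multiply a second moment by $(1+\omega)^n$. It is therefore natural to ask whether some networks turn a mild compression error into a severe one.

Carpentiero, Matta, and Sayed introduced the ACTC strategy in [2] and studied its regression performance in [1]. For a given network and a vanishing step-size, they bound the mean-square-error (MSE) by three terms. The first is the uncompressed error. The second is the cost of compressing each gradient noise once. The third, called the network error compression loss, accounts for all later compressions. It has the same order in the step-size as the other two, but its constant depends on a Jordan decomposition of the combination matrix, and it is dropped when communication resources are allocated. Any compounding would be hidden in this term.

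Related work does not settle the question. Error feedback removes the first-order loss on a given network as the step-size vanishes [3]. The guarantees for compressed gossip and exact diffusion in [4]–[6] use tunings and error terms that depend on a spectral gap. The tracking analysis in [7] concerns undirected networks.

The closest topology-free results concern randomized consensus. Frasca and Hendrickx [8] bound the variance of the consensus value when the average is preserved in expectation. Elboim, Peres, and Peretz [9] treat general Perron vectors $\pi$ and obtain bounds proportional to $\max_k\pi_k$. Both rely on the decrease of an energy function. Such bounds do not retain the individual weights $\pi_k^2$ that govern learning performance.

This work makes three contributions.

- We find the exact worst-case MSE of ACTC at every agent and time, over all regressors and compression operators with given local parameters.
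- We prove that fixed networks never compound the loss, and we find the optimal constant for identical agents.
- We prove that switching networks do compound it, with asymptotically matching upper and lower bounds on the exponent.

Some ingredients are borrowed. The condition $\zeta(1+\omega)\le1$ is the one used for the memory update of DIANA [10]. Our backward process is a discrete-time version of the fragmentation process in [9], related to the smoothing and potlatch duality of [11]. Describing multiplicative noise through squared impulse responses is standard in mean-square control [12]. The two-point inequality in Appendix D is due to Latała and Oleszkiewicz (see [13], [14]). To our knowledge, the three theorems and Lemmas 1 and 2 are new.

**Notation.** Random quantities are in boldface. The symbols $\preceq$, $\succeq$, $|X|$, and $X_+$ are understood entrywise. The vector $\mathbf 1$ has unit entries, and $e_k$ is the $k$-th basis vector. Unmarked norms are Euclidean or spectral, and $\rho(\cdot)$ is the spectral radius.

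## II. Background

Agent $k$ observes at time $i$
$$\boldsymbol d_{k,i}=\boldsymbol u_{k,i}^\top w^o+\boldsymbol v_{k,i},\qquad w^o\in\mathbb R^M .$$
The regressors have correlation matrix $R_{u,k}$ and finite fourth moments. The noise has zero mean and variance $\sigma_{v,k}^2$, and is independent of the regressors. Data are i.i.d. over time and independent across agents.

### A. The ACTC Diffusion Strategy

Given step-sizes $\mu_k>0$ and a damping parameter $\zeta\in(0,1)$, the strategy of [1], [2] is
$$
\begin{aligned}
\boldsymbol\psi_{k,i}&=\boldsymbol w_{k,i-1}-2\mu_k\boldsymbol u_{k,i}(\boldsymbol u_{k,i}^\top\boldsymbol w_{k,i-1}-\boldsymbol d_{k,i}),\\
\boldsymbol q_{k,i}&=\boldsymbol q_{k,i-1}+\zeta\,\boldsymbol Q_k(\boldsymbol\psi_{k,i}-\boldsymbol q_{k,i-1}),\\
\boldsymbol w_{k,i}&=\textstyle\sum_\ell a_{\ell k}(i)\,\boldsymbol q_{\ell,i}.
\end{aligned}\tag{1}
$$
The matrices $A_i=[a_{\ell k}(i)]$ are deterministic and left-stochastic. The network is *fixed* if $A_i=A$ for all $i$, as in [1], and *switching* otherwise. Only the weights switch: messages are always delivered, so the stored copies of $\boldsymbol q_{\ell,i}$ agree.

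The initial states have finite second moments and are independent of later data. A tilde denotes subtraction of $w^o$.

### B. Compression Operators

**Assumption 1 (Compression errors).** Given the past and the current vectors $\boldsymbol\psi_{\ell,i}$, the errors $\boldsymbol Q_k(x)-x$ have zero mean, are uncorrelated across agents, and have mean square at most $\omega_k\|x\|^2$. $\square$

This covers the operators considered in [1]. Throughout, we write
$$\omega=\max_k\omega_k,\qquad b=1-\zeta,\qquad \gamma=\zeta(1+\omega),\qquad \theta=\frac{\omega\zeta}{b}.$$
Thus $1-\theta=(1-\gamma)/b$.

**Example 1 (On-off operator).** Let $\boldsymbol Q_k(x)=\boldsymbol\xi_kx$, where $\boldsymbol\xi_k=1+\omega_k$ with probability $1/(1+\omega_k)$, and $\boldsymbol\xi_k=0$ otherwise. The gain has mean $1$ and variance $\omega_k$. $\square$

### C. Local Data Parameters

We summarize the data of agent $k$ by a contraction factor and a noise power:
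$$c_k=\big\|\mathbb E(I-2\mu_k\boldsymbol u_{k,i}\boldsymbol u_{k,i}^\top)^2\big\|^{1/2},\qquad s_k=4\mu_k^2\sigma_{v,k}^2\operatorname{Tr}R_{u,k}.$$
Jensen's inequality and the independence of the noise give
$$\|I-2\mu_kR_{u,k}\|\le c_k,\qquad \mathbb E\|\widetilde{\boldsymbol\psi}_{k,i}\|^2\le c_k^2\,\mathbb E\|\widetilde{\boldsymbol w}_{k,i-1}\|^2+s_k.\tag{2}$$
Our upper bounds use the definitions of $c_k$ and $s_k$ only through (2).

**Assumption 2 (Local tuning).** We have $\gamma\le1$, and $c_k\le1$ for every $k$. $\square$

Neither condition involves the network. The second says that $R_{u,k}-\mu_k\mathbb E[\|\boldsymbol u_{k,i}\|^2\boldsymbol u_{k,i}\boldsymbol u_{k,i}^\top]$ is positive semidefinite. It holds for small $\mu_k$, with $c_k<1$ if $R_{u,k}$ is nonsingular.

When all $c_k<1$, we set $\bar s=\max_k s_k/(1-c_k)$. We call the agents *identical* if they share the values $c_k=c<1$, $s_k=s>0$, and $\omega_k=\omega$.

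## III. Learning Performance over Fixed and Switching Networks

Let $C=\operatorname{diag}(c_1,\ldots,c_N)$, and let $\boldsymbol\Xi_j$ be diagonal matrices of on-off gains, independent over agents and time. Define
$$\boldsymbol B_j=I-\zeta\,\boldsymbol\Xi_j(I-CA_{j-1}^\top).$$
Since $\gamma\le1$, this matrix is nonnegative with row sums at most one. For a given agent $k$ and time $i$, set
$$\boldsymbol p_0=A_ie_k,\qquad \boldsymbol p_{t+1}=\boldsymbol B_{i-t}^\top\boldsymbol p_t,\qquad p_t=\mathbb E\,\boldsymbol p_t.\tag{3}$$
These vectors are nonnegative and have total mass at most one. Finally, let
$$\mathscr E_{k,i}=\zeta^2\sum_{t=0}^{i-1}\sum_\ell(1+\omega_\ell)s_\ell\,\mathbb E[\boldsymbol p_t(\ell)^2],\qquad 
\mathscr E^o_{k,i}=\zeta^2\sum_{t=0}^{i-1}\sum_\ell s_\ell\,p_t(\ell)^2.\tag{4}$$
Assumptions 1 and 2 are in force in all statements.

**Theorem 1 (Worst-case error).** *On every fixed or switching network,*
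$$\mathbb E\|\widetilde{\boldsymbol w}_{k,i}\|^2\le\mathscr E_{k,i}+\sum_\ell p_i(\ell)\,\mathbb E\|\widetilde{\boldsymbol q}_{\ell,0}\|^2.\tag{5}$$
*If all $c_\ell<1$ and the initial error is zero, equality holds for a scalar regression model with the same parameters and on-off operators.*

*Proof:* See Appendix A.

Taking $\omega=0$ shows that $\mathscr E^o_{k,i}$ is the corresponding worst-case error without compression. Write $\mathscr E_k$ and $\mathscr E_k^o$ for the limits superior as $i\to\infty$. We call $\mathscr E_k/\mathscr E_k^o$ the *price of compression* at agent $k$.

For a fixed network, define
$$B=bI+\zeta CA^\top,\qquad G_{k\ell}=\zeta^2\sum_{t\ge0}[A^\top B^t]_{k\ell}^2,\qquad \beta=\max_k\sum_\ell a_{\ell k}^2\le1 .$$
Then $\mathscr E_k^o=\sum_\ell G_{k\ell}s_\ell$.

**Theorem 2 (Fixed networks).** *Let the network be fixed and strongly connected, with at least one $c_m<1$.*

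*(i) If $\gamma<1$, every agent satisfies*
$$\sum_\ell(1+\omega_\ell)G_{k\ell}s_\ell\;\le\;\mathscr E_k\;\le\;\frac1{1-\gamma}\sum_\ell(1+\omega_\ell)G_{k\ell}s_\ell.\tag{6}$$

*(ii) If the $s_\ell$ are equal and positive, then, whenever the denominator is positive,*
$$\frac{\mathscr E_k}{\mathscr E_k^o}\le\frac{1+\omega}{1-\theta(3+\beta)/4}.\tag{7}$$

*(iii) Over all fixed, strongly connected networks of identical agents, the supremum of the price is exactly*
$$\frac{(1+\omega)(1-\zeta)}{1-\gamma}$$
*if $\gamma<1$. It is infinite if $\gamma=1$.*

*Proof:* See Appendix C, which uses Appendix B.

The price compares two worst cases. For white regressors, it also controls the actual errors.

**Corollary 1 (White regressors).** *In Theorem 2(i), suppose that $R_{u,k}=\rho_kI$, $c_k<1$, and $s_k>0$ for all $k$. Let $\boldsymbol w^{\rm u}_{k,i}$ be the iterates of (1) without compression. Then*
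$$\limsup_{i\to\infty}\mathbb E\|\widetilde{\boldsymbol w}_{k,i}\|^2\le(1+\delta)\,\frac{1+\omega}{1-\gamma}\,\liminf_{i\to\infty}\mathbb E\|\widetilde{\boldsymbol w}^{\rm u}_{k,i}\|^2,$$
*where $\delta=\bar s\max_\ell[c_\ell^2-(1-2\mu_\ell\rho_\ell)^2]/s_\ell$. This number is $O(\max_\ell\mu_\ell)$ and does not depend on $A$.*

*Proof:* See Appendix C.

**Theorem 3 (Switching networks).** *Let $\zeta<1/2$, $\omega>0$, $\gamma<1$, and all $c_\ell<1$. Put*
$$\chi=\frac{\ln(1+\omega)-\ln(1+\omega\zeta^2/b^2)}{\ln(b/\zeta)}\in(0,1).$$

*(i) For every sequence of combination matrices,*
$$\mathscr E_{k,i}\le(1+\omega)\,(\mathscr E^o_{k,i})^{1-\chi}(\zeta\bar s)^\chi.\tag{8}$$
*For identical agents, the price is at most $(1+\omega)(2N)^\chi$.*

*(ii) Let $L=\lceil\zeta^{-1}\ln(1/\zeta)\rceil$ and $N=(L+1)^n$, with $n\ge1$. Write the supremum of the price, over schedules and identical agents, as $(1+\omega)^{1+H}$. Then*
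$$\frac{(1-2\zeta)\ln N}{\ln(L+1)}\;\le\;H\;\le\;\frac{\ln(2N)}{\ln(1/\zeta-1)}.\tag{9}$$
*The lower bound is approached at all agents, as $c\uparrow1$, by periodic schedules whose union graph is strongly connected. Both sides of (9) equal $(1+o(1))\ln N/\ln(1/\zeta)$ as $\zeta\to0$, uniformly in $n$ and $\omega$.*

*Proof:* See Appendix D.

### A. Comments on Theorems 1–3

*— Fixed versus switching weights.* Take $\zeta=1/[2(1+\omega)]$. No fixed network has a price above $2(1+\omega)$, however large or slowly mixing it is. With the same tuning, switching networks reach $(1+\omega)N^{1-o(1)}$ as $\omega\to\infty$. This cancels almost all of the $N$-fold gain from cooperation.

*— Why fixed weights help.* Compounding does occur at individual delays. Along a directed path, crossing $n$ links in exactly $n$ steps gives $\mathbb E[\boldsymbol p_n(\ell)^2]=(1+\omega)^np_n(\ell)^2$. Fixed links keep all the slower crossings available as well. Theorem 2 says that, after summing over delays, the excess is bounded for every source and destination. A switching schedule can close the slower crossings.

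*— Finite times.* On a fixed network, $\mathscr E_{k,i}$ increases to $\mathscr E_k$. Hence (5) and (6) bound the entire learning curve, with no mixing period.

*— The reference strategy.* The error $\mathscr E_k^o$ retains the damping $\zeta$. We can also compare with classical ATC diffusion, for which $\zeta=1$. Expand $B^t$ binomially, apply Jensen's inequality, and use $\sum_{t\ge n}\binom tn\zeta^nb^{t-n}=1/\zeta$. This gives $G_{k\ell}\le\zeta G^{\rm ATC}_{k\ell}$, so
$$\mathscr E_k\le\frac{\gamma}{1-\gamma}\,\mathscr E_k^{\rm ATC}.$$
At $\gamma=1/2$, the worst-case error is therefore no larger than that of ATC with the same step-sizes. The damping does slow adaptation.

## IV. Illustrative Examples and Resource Allocation

### A. The Network Error Term

Let $\mu_\ell=\alpha_\ell\mu$, let $\pi$ be the Perron eigenvector of $A$, and put $\nu=2\sum_\ell\alpha_\ell\pi_\ell\lambda_{\min}(R_{u,\ell})>0$. Perturbing the simple eigenvalue $1$ of $bI+\zeta A^\top$ gives $\rho(B)=1-\zeta\mu\nu+O(\mu^2)$ and $G_{k\ell}=\zeta\pi_\ell^2/(2\mu\nu)+O(1)$. Thus (6) yields
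$$\mathscr E_k\le\frac{2\mu\zeta}{(1-\gamma)\nu}\sum_\ell(1+\omega_\ell)\,\alpha_\ell^2\pi_\ell^2\sigma_{v,\ell}^2\operatorname{Tr}R_{u,\ell}+O(\mu^2).$$
For white regressors, the leading term is $1/(1-\gamma)$ times the sum of the two explicit terms in [1, Theorem 1]. The third term there can consequently be replaced by $\gamma/(1-\gamma)$ times that sum.

### B. A Guarantee for Resource Allocation

Consider any finite set of allocations satisfying $\zeta(1+\omega_\ell)\le\gamma_0<1$. Choose the one that minimizes the separable cost
$$\sum_\ell\omega_\ell\,g_\ell\,s_\ell,\qquad g_\ell=\frac1N\sum_kG_{k\ell}.$$
By the two sides of (6), its error $N^{-1}\sum_k\mathscr E_k$ is within a factor $1/(1-\gamma_0)$ of the best in the set. As $\mu\to0$, the weights $g_\ell$ become proportional to $\pi_\ell^2$, and we recover the allocation problem of [1].

### C. Sparsification without Rescaling

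A sparsifier that keeps $S$ of $M$ coordinates has $1+\omega=M/S$. Simply overwriting the selected coordinates corresponds to $\gamma=1$. On nearly pure directed rings, its price approaches $(1+\omega)N$ (Appendix C). If instead every agent averages uniformly over at least two neighbors, possibly including itself, then $\beta\le1/2$. For equal noise powers, (7) bounds the price by $8(1+\omega)$ on every such network.

### D. Randomized Consensus

Take $C=I$, equal $\omega_\ell$, and a primitive $A$. Then $\boldsymbol B_j$ equals the primitive matrix $(1-\gamma)I+\gamma A^\top$ with positive probability. Hence $\boldsymbol B_i\cdots\boldsymbol B_1$ converges almost surely to $\mathbf 1\boldsymbol\pi^\top$ for a random probability vector $\boldsymbol\pi$ with mean $\pi$. Appendix C shows that
$$\mathbb E\,\boldsymbol\pi_\ell^2\le\frac{\pi_\ell^2}{1-\gamma}\quad(\gamma<1),\qquad\quad 
\mathbb E\|\boldsymbol\pi\|^2\le\frac{4\|\pi\|^2}{1-\beta}\quad(\gamma\le1,\ \beta<1).\tag{10}$$
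For i.i.d. initial values, the consensus variance therefore has order $\|\pi\|^2$, as it does without randomization. This can be much smaller than the order $\max_\ell\pi_\ell$ given for the continuous-time model by [9, Corollary 2.7].

## V. Conclusion

On a fixed network, ACTC pays for compression once, up to a factor that depends only on the tuning. Switching weights can make it pay about $\ln N/\ln(1/\zeta)$ additional times, and no more. For colored regressors, our bounds are worst-case statements that use only each agent's weakest direction. Bounds that exploit complementary directions across agents remain open, as do extensions to nonquadratic risks.

## Appendix A: Proof of Theorem 1

Fix $k$ and $i$, and let $X_t=\mathbb E\,\boldsymbol p_t\boldsymbol p_t^\top\succeq0$. For a given $t<i$, write $j=i-t$, $P=CA_{j-1}^\top$, and $B=bI+\zeta P$. Independence of the gains gives
$$y^\top X_{t+1}y=(By)^\top X_t(By)+\zeta^2\sum_\ell\omega_\ell[X_t]_{\ell\ell}\big((Py)_\ell-y_\ell\big)^2.\tag{11}$$

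We construct quadratic forms $F_t$ of a block vector $z=(z_1,\ldots,z_N)\in\mathbb R^{MN}$ such that
$$F_t(z)\le y^\top X_ty,\qquad\text{where }y_\ell=\|z_\ell\|.\tag{12}$$
Start with $F_0(z)=\|\sum_\ell a_{\ell k}(i)z_\ell\|^2$, which satisfies (12) by the triangle inequality. Define the linear functions
$$m_\ell=\sum_ha_{h\ell}(j-1)z_h,\qquad f_\ell=(I-2\mu_\ell R_{u,\ell})m_\ell,$$
and set
$$F_{t+1}(z)=F_t(bz+\zeta f)+\zeta^2\sum_\ell[X_t]_{\ell\ell}\Big[\omega_\ell\|f_\ell-z_\ell\|^2+(1+\omega_\ell)\big(c_\ell^2\|m_\ell\|^2-\|f_\ell\|^2\big)\Big].$$

*Induction step for (12).* We have $\|f_\ell\|\le c_\ell\|m_\ell\|\le(Py)_\ell$. Apply (12) to $F_t(bz+\zeta f)$. In the resulting bound on $F_{t+1}(z)$, the coefficient of $[X_t]_{\ell h}$ for $\ell\ne h$ is at most $(By)_\ell(By)_h$. The coefficient of $[X_t]_{\ell\ell}$ is
$$(b^2+\zeta^2\omega_\ell)y_\ell^2+2\zeta(b-\zeta\omega_\ell)z_\ell^\top f_\ell+\zeta^2(1+\omega_\ell)c_\ell^2\|m_\ell\|^2.$$
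Since $\gamma\le1$, we have $b-\zeta\omega_\ell\ge0$. We may therefore replace $z_\ell^\top f_\ell$ by $y_\ell(Py)_\ell$ and $c_\ell\|m_\ell\|$ by $(Py)_\ell$. The coefficient becomes
$$(By)_\ell^2+\zeta^2\omega_\ell\big((Py)_\ell-y_\ell\big)^2.$$
Since $X_t\succeq0$, comparison with (11) proves (12) for $t+1$.

*Application to ACTC.* Evaluate $m$ and $f$ at $\boldsymbol z=\widetilde{\boldsymbol q}_{j-1}$. Then $\boldsymbol m_\ell=\widetilde{\boldsymbol w}_{\ell,j-1}$, and $\boldsymbol f_\ell$ is the conditional mean of $\widetilde{\boldsymbol\psi}_{\ell,j}$ given the past. Recursion (1) reads
$$\widetilde{\boldsymbol q}_{\ell,j}=b\boldsymbol z_\ell+\zeta\boldsymbol f_\ell+\zeta\boldsymbol n_\ell,$$
where $\boldsymbol n_\ell$ is $\widetilde{\boldsymbol\psi}_{\ell,j}-\boldsymbol f_\ell$ plus the compression error. Given the past, the $\boldsymbol n_\ell$ have zero mean and are uncorrelated across agents. By Assumption 1,
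$$\mathbb E\|\boldsymbol n_\ell\|^2\le\omega_\ell\,\mathbb E\|\boldsymbol f_\ell-\boldsymbol z_\ell\|^2+(1+\omega_\ell)\,\mathbb E\|\widetilde{\boldsymbol\psi}_{\ell,j}-\boldsymbol f_\ell\|^2.$$
By (2), the last expectation is at most $c_\ell^2\mathbb E\|\boldsymbol m_\ell\|^2-\mathbb E\|\boldsymbol f_\ell\|^2+s_\ell$.

Taking $z$ with a single nonzero block in (12) shows that the $\ell$-th diagonal block of $F_t$ is at most $[X_t]_{\ell\ell}I$. Consequently,
$$\mathbb EF_t(\widetilde{\boldsymbol q}_j)\le\mathbb EF_{t+1}(\widetilde{\boldsymbol q}_{j-1})+\zeta^2\sum_\ell(1+\omega_\ell)s_\ell[X_t]_{\ell\ell}.$$
Summing over $t$ gives $\mathbb E\|\widetilde{\boldsymbol w}_{k,i}\|^2\le\mathscr E_{k,i}+\mathbb EF_i(\widetilde{\boldsymbol q}_0)$. Since $\boldsymbol p_i$ has mass at most one,
$$F_i(z)\le\mathbb E(\boldsymbol p_i^\top y)^2\le\sum_\ell p_i(\ell)y_\ell^2.$$
This proves (5).

*Equality.* Take $M=1$ and $\boldsymbol u_{\ell,j}=\pm\sqrt{(1-c_\ell)/(2\mu_\ell)}$, and choose $\sigma^2_{v,\ell}$ to match $s_\ell$. With on-off operators,
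$$\widetilde{\boldsymbol q}_j=\boldsymbol B_j\widetilde{\boldsymbol q}_{j-1}+\zeta\boldsymbol\Xi_j\boldsymbol\eta_j,$$
where the entries of $\boldsymbol\eta_j$ are independent and centered, with variances $s_\ell$. From zero initial error,
$$\widetilde{\boldsymbol w}_{k,i}=\zeta\sum_{t<i}\boldsymbol p_t^\top\boldsymbol\Xi_{i-t}\boldsymbol\eta_{i-t}.$$
Since $\boldsymbol p_t$ is independent of $\boldsymbol\Xi_{i-t}$, the second moment is $\mathscr E_{k,i}$. $\blacksquare$

## Appendix B: A Square-Function Inequality

In this appendix, $B=bI+\zeta P$, where $P\succeq0$ is any matrix for which $\rho(B)<1$. Define
$$K_{k\ell}=\sum_{t\ge0}\big([B^{t+1}]_{k\ell}-[B^t]_{k\ell}\big)^2.$$
Consider the order-preserving linear map $\mathsf T(Z)=BZ^\top$. It describes two random walkers that take turns moving. Since $\mathsf T^2(Z)=BZB^\top$, its powers tend to zero. In particular,
$$0\preceq W\preceq\mathsf T(W)\quad\Longrightarrow\quad W=0.\tag{13}$$

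**Lemma 1 (Weighted square function).** *If $U\succeq0$ and $BU^\top\preceq U$, then*
$$\sum_\ell K_{k\ell}U_{\ell\ell}\le\frac\zeta b\,U_{kk}\qquad\text{for every }k.$$

*Proof:* Let $\operatorname{Dg}$ denote the diagonal part of a matrix. Put
$$D=\operatorname{Dg}U,\qquad \Sigma=\sum_{t\ge0}B^tD(B^\top)^t,\qquad Z=(I-B)\Sigma.$$
The identity $\Sigma-B\Sigma B^\top=D$ gives
$$Z+\mathsf T(Z)=D,\qquad (I-B)\Sigma(I-B)^\top=Z+Z^\top-D.\tag{14}$$
The diagonal of the second identity reads
$$\sum_\ell K_{k\ell}U_{\ell\ell}=2Z_{kk}-U_{kk}.\tag{15}$$

Because $B_{kk}\ge b$, the map $\mathsf T_0=\mathsf T-b\operatorname{Dg}$ still preserves order. Let $\mathsf S=\mathrm{Id}+b\operatorname{Dg}$, which multiplies each entry by $1$ or $1+b$. The first identity in (14) becomes $\mathsf S(Z)=D-\mathsf T_0(Z)$. Hence
$$\mathsf S(|Z|)\preceq D+\mathsf T_0(|Z|).$$
On the other hand, the hypothesis on $U$ gives
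$$\mathsf S(U)=U+bD\succeq\mathsf T(U)+bD=\mathsf T_0(U)+2bD.$$
Thus $W=|Z|-U/(2b)$ satisfies $\mathsf S(W)\preceq\mathsf T_0(W)$. Taking positive parts,
$$W_+\preceq\mathsf S(W_+)=(\mathsf S(W))_+\preceq\mathsf T_0(W_+)\preceq\mathsf T(W_+).$$
By (13), $W_+=0$. Therefore $2Z_{kk}\le U_{kk}/b$, and (15) completes the proof. $\blacksquare$

**Lemma 2 (Gain from averaging).** *If each row of $P$ has sum at most $1$ and squared norm at most $\beta$, then*
$$\sum_\ell K_{k\ell}\le\frac\zeta b\cdot\frac{3+\beta}4\qquad\text{for every }k.$$

*Proof:* Use (14) with $D=I$. The matrix $Y=Z+Z^\top-I$ is positive semidefinite, and $Y_{kk}=\sum_\ell K_{k\ell}$. In particular, every $Z_{kk}\ge1/2$. Let $z^\star=\max_kZ_{kk}$.

Off the diagonal, $|Z|\preceq\mathsf T(|Z|)$. Also, $\mathsf T(\mathbf 1\mathbf 1^\top)\preceq\mathbf 1\mathbf 1^\top$. Hence (13) applies to $(|Z|-z^\star\mathbf 1\mathbf 1^\top)_+$, whose diagonal is zero. Every entry of $Z$ therefore has magnitude at most $z^\star$.

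Choose $k$ with $Z_{kk}=z^\star$. Put $p=P^\top e_k$, $\alpha=e_k^\top Zp$, and $\alpha'=p^\top Ze_k$. Testing $Z+BZ^\top=I$ on the pairs $(e_k,e_k)$, $(e_k,p)$, and $(p,e_k)$ gives
$$
\begin{aligned}
(1+b)z^\star+\zeta\alpha&=1,\\
\alpha+b\alpha'+\zeta\,p^\top Zp&=P_{kk},\\
\alpha'+b\alpha+\zeta\,e_k^\top ZP^\top p&=P_{kk}.
\end{aligned}
$$
Eliminating $\alpha'$ and using $1-b^2=\zeta(1+b)$, we obtain
$$(1+b)\alpha=P_{kk}-p^\top Zp+b\,e_k^\top ZP^\top p\ge-p^\top Zp-bz^\star.$$
The entries of $Y$ are at most $2z^\star-1$, so
$$2p^\top Zp=\|p\|^2+p^\top Yp\le\beta+2z^\star-1.$$
We may assume $\beta\le1$. It follows that
$$\alpha\ge-z^\star+\frac{1-\beta}{2(1+b)}\ge-z^\star+\frac{1-\beta}4.$$
The first of the three equations now gives $2bz^\star\le1-\zeta(1-\beta)/4$. Equivalently, $2z^\star-1\le\zeta(3+\beta)/(4b)$. $\blacksquare$

## Appendix C: Proof of Theorem 2 and Its Consequences

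The matrix $B=bI+\zeta CA^\top$ is substochastic. By strong connectivity, every state leads to a row with sum below one, so $\rho(B)<1$. Fix $k$, extend (3) to all $t\ge0$ using i.i.d. matrices, and set
$$x_\ell=\sum_tp_t(\ell)^2=G_{k\ell}/\zeta^2,\qquad \hat x_\ell=\sum_t\mathbb E[\boldsymbol p_t(\ell)^2].$$
Then $\mathscr E_k=\zeta^2\sum_\ell(1+\omega_\ell)s_\ell\hat x_\ell$.

The matrix $\hat X=\sum_tX_t$ is finite because $[X_t]_{\ell h}\le p_t(\ell)$. Summing (11) gives
$$\hat X=p_0p_0^\top+B^\top\hat XB+(I-B)^\top\operatorname{diag}(\omega_\ell\hat x_\ell)(I-B).$$
Iterate this identity and take the diagonal. With $\Omega=\operatorname{diag}(\omega_\ell)$, we get
$$\hat x^\top=x^\top+\hat x^\top\Omega K.\tag{16}$$

### A. Part (i)

The lower bound follows from $\hat x\succeq x$. For the upper bound, consider
$$U=\sum_{t\ge0}(p_t+p_{t+1})p_t^\top.$$
Since $p_{t+1}=B^\top p_t$, we have $B^\top U^\top=U-p_0p_0^\top\preceq U$. Apply Lemma 1 to $B^\top$, whose square-function matrix is $K^\top$. The vector $\varphi$ with entries $\varphi_\ell=U_{\ell\ell}$ satisfies
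$$\varphi^\top K\preceq(\zeta/b)\,\varphi^\top.$$
Moreover, $p_{t+1}\succeq bp_t$ and the Cauchy–Schwarz inequality give
$$(1+b)x\preceq\varphi\preceq2x.$$
By Lemma 2, the row sums of $\Omega K$ are at most $\theta<1$. We can therefore solve (16) by a series:
$$\hat x^\top=\sum_{j\ge0}x^\top(\Omega K)^j\preceq\frac{\varphi^\top}{(1+b)(1-\theta)}\preceq\frac{2b}{1+b}\cdot\frac{x^\top}{1-\gamma}\preceq\frac{x^\top}{1-\gamma}.\tag{17}$$
This proves (6).

### B. Part (ii)

Multiplying (16) by $\mathbf 1$ and using Lemma 2 gives
$$\hat x^\top\mathbf 1\le x^\top\mathbf 1+\theta\,\frac{3+\beta}4\,\hat x^\top\mathbf 1.\tag{18}$$
This proves (7).

### C. Part (iii)

The upper bound is (7) with $\beta\le1$. For the lower bound, take the directed ring $A^\top=aI+(1-a)J$, where $J$ is the cyclic shift and $0<a<1$. The matrix $B$ is circulant, with eigenvalues
$$\lambda_z=b+\zeta c\,[a+(1-a)z],\qquad z^N=1.$$
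By Parseval's identity, every row of $K$ has sum
$$\kappa=\frac1N\sum_{z^N=1}\frac{|1-\lambda_z|^2}{1-|\lambda_z|^2}.$$
By (16), the price is exactly $(1+\omega)/(1-\omega\kappa)$.

Let $c\uparrow1$. The term $z=1$ tends to zero, and every other term tends to $(1-b')/b'$, where $b'=b+\zeta a$. Letting $a\downarrow0$ next, the price tends to
$$\frac{1+\omega}{1-\theta(1-1/N)}.$$
For $\gamma<1$, this tends to $(1+\omega)/(1-\theta)$ as $N\to\infty$, which is the claimed value. For $\gamma=1$, it equals $(1+\omega)N$. $\blacksquare$

### D. Proof of Corollary 1

On any fixed or switching network,
$$\mathbf 1^\top p_t-\mathbf 1^\top p_{t+1}=\zeta\sum_\ell(1-c_\ell)p_t(\ell).$$
If all $c_\ell<1$, summation gives
$$\zeta\sum_{t,\ell}s_\ell\,p_t(\ell)\le\bar s.\tag{19}$$
Since $\mathbb E[\boldsymbol p_t(\ell)^2]\le p_t(\ell)$, Theorem 1 yields $\limsup_i\mathbb E\|\widetilde{\boldsymbol w}_{k,i}\|^2\le\gamma\bar s\le\bar s$.

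Fix $\eta>0$. From some time onward, (2) therefore holds with
$$c_k'=|1-2\mu_k\rho_k|,\qquad s_k'=(1+\delta+\eta)s_k.$$
Restart the recursion at that time. We need the comparison for the actual mean dynamics $B_\pm\otimes I$, where
$$B_\pm=bI+\zeta\operatorname{diag}(1-2\mu_k\rho_k)A^\top.$$
In the usual step-size range $2\mu_k\rho_k\le1$, this is the matrix $B$ built from the $c_k'$. That range is automatic when $M\ge2$: taking traces in Assumption 2 and using $\mathbb E\|\boldsymbol u_{k,i}\|^4\ge M^2\rho_k^2$ gives $\mu_kM\rho_k\le1$. For $M=1$, the corollary is asserted only under the additional condition $2\mu_k\rho_k\le1$.

Theorems 1 and 2(i) now bound the limit superior by
$$(1+\delta+\eta)\,\frac{1+\omega}{1-\gamma}\sum_\ell G'_{k\ell}s_\ell,$$
where $G'$ is built from the $c_k'$.

Without compression, the error obeys $\widetilde{\boldsymbol q}_i=(B_\pm\otimes I)\widetilde{\boldsymbol q}_{i-1}+\zeta\boldsymbol n_i$. The noises are martingale differences, uncorrelated across agents, with $\mathbb E\|\boldsymbol n_{\ell,i}\|^2\ge s_\ell$. The limit inferior of the uncompressed MSE is thus at least $\sum_\ell G'_{k\ell}s_\ell$. Let $\eta\downarrow0$.

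Finally, $c_\ell^2-(1-2\mu_\ell\rho_\ell)^2$ and $s_\ell$ are both proportional to $\mu_\ell^2$, while $\bar s=O(\max_\ell\mu_\ell)$. This gives the order of $\delta$. $\blacksquare$

### E. Proof of (10)

Fix $\eta>0$. For $C=I$, choose $\tau$ such that $\mathbb E[\boldsymbol p_\tau(\ell)^2]\ge\mathbb E\boldsymbol\pi_\ell^2-\eta$ from every initial probability vector. By uniform continuity, the same holds with $2\eta$ when $C=cI$ and $c$ is close to $1$.

Put $\lambda=b+\zeta c$. The mass of $\boldsymbol p_t$ has mean $\lambda^t$, so its second moment is at least $\lambda^{2t}$. Conditioning on $\boldsymbol p_t$ gives
$$\mathbb E[\boldsymbol p_{t+\tau}(\ell)^2]\ge\lambda^{2t}\big(\mathbb E\boldsymbol\pi_\ell^2-2\eta\big)_+.$$
Hence $\liminf_{c\uparrow1}(1-\lambda^2)\hat x_\ell\ge\mathbb E\boldsymbol\pi_\ell^2$, while $(1-\lambda^2)x_\ell\to\pi_\ell^2$. Relations (17) and (18) now give (10). $\blacksquare$

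## Appendix D: Proof of Theorem 3

### A. Upper Bound

We use the following two-point hypercontractive inequality [13], [14, Theorem 10.18]. Let $0<\zeta<1/2$, $\vartheta=\ln(b/\zeta)$, $1<r<2$, and $1/r+1/r'=1$. For all real $x,x'$,
$$(bx+\zeta x')^2+\frac{\sinh(\vartheta/r')}{\sinh(\vartheta/r)}\,b\zeta(x-x')^2\le\big(b|x|^r+\zeta|x'|^r\big)^{2/r}.\tag{20}$$

By definition, $e^{\vartheta\chi}=(1+\omega)/(1+\omega e^{-2\vartheta})$. This increases from $1$ to $e^\vartheta$ as $\omega$ goes from $0$ to $b/\zeta$, so $0<\chi<1$. Choose $r=2/(2-\chi)$. Then
$$\frac{\sinh(\vartheta/r')}{\sinh(\vartheta/r)}=\frac{e^{\vartheta\chi}-1}{e^\vartheta-e^{\vartheta\chi-\vartheta}}=\frac{\omega\zeta}b.$$
The coefficient of $(x-x')^2$ in (20) is therefore $\omega\zeta^2$.

Let $y\succeq0$, and use the notation $j,P,B$ of Appendix A. Inequality (20), followed by Jensen's inequality for the substochastic matrix $P$, gives
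$$\big[\mathbb E(\boldsymbol B_jy)_\ell^2\big]^{r/2}\le by_\ell^r+\zeta(Py)_\ell^r\le\sum_hB_{\ell h}y_h^r.\tag{21}$$

We claim that
$$\mathbb E(\boldsymbol p_t^\top y)^2\le\Big(\sum_\ell p_t(\ell)y_\ell^r\Big)^{2/r}\qquad\text{for all }y\succeq0.$$
For $t=0$, this is Jensen's inequality. For the induction step, condition on $\boldsymbol B_j$, and then use Minkowski's inequality in $L^{2/r}$ and (21):
$$
\begin{aligned}
\mathbb E(\boldsymbol p_t^\top\boldsymbol B_jy)^2&\le\mathbb E\Big(\sum_\ell p_t(\ell)(\boldsymbol B_jy)_\ell^r\Big)^{2/r}\\
&\le\Big(\sum_\ell p_t(\ell)\big[\mathbb E(\boldsymbol B_jy)_\ell^2\big]^{r/2}\Big)^{2/r}
\le\Big(\sum_hp_{t+1}(h)y_h^r\Big)^{2/r}.
\end{aligned}
$$
Taking $y=e_\ell$ gives $\mathbb E[\boldsymbol p_t(\ell)^2]\le p_t(\ell)^{2-\chi}$. Substitute this into (4), write $p^{2-\chi}=(p^2)^{1-\chi}p^\chi$, and apply Hölder's inequality and (19). This proves (8).

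For identical agents, $p_t$ has mass $\lambda^t$, where $\lambda=b+\zeta c$. Thus $\|p_t\|^2\ge\lambda^{2t}/N$, and
$$\mathscr E_k^o\ge\frac{\zeta^2s}{N(1-\lambda^2)}\ge\frac{\zeta\bar s}{2N}.$$
The price is therefore at most $(1+\omega)(2N)^\chi$. Since $\chi\le\ln(1+\omega)/\vartheta$, the upper bound in (9) follows.

### B. Lower Bound

Label the agents by strings in $\{0,\ldots,L\}^n$, and call the zero string the root. An agent *listens to* another if it gives that agent weight one. We list the three phases of a period in reverse time, which is the order in which (3) meets them.

1. For $\tau$ steps, every agent listens to the root.
2. For each $h=1,\ldots,n$ in turn, there are $L$ steps, indexed by $j=1,\ldots,L$. In step $(h,j)$, each agent whose digits $h,\ldots,n$ are zero listens to the agent obtained by changing its digit $h$ to $j$. All other agents listen to themselves.
3. For $T$ steps, every agent listens to itself.

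In forward time, this is local training, aggregation along a tree, and a broadcast. The union graph is strongly connected.

*One aggregation.* First let $c=1$. In each step of (3), an agent passes the fraction $\zeta\boldsymbol\xi$ of its mass to the agent it listens to.

Start phase 2 with unit mass at the root. The final mass at $(j_1,\ldots,j_n)$ is a product of $n$ independent factors. In terms of independent on-off gains, factor $h$ is
$$\zeta\boldsymbol\xi^{(j_h)}\prod_{j<j_h}(1-\zeta\boldsymbol\xi^{(j)})\quad\text{if }j_h\ge1,\qquad\quad\prod_{j\le L}(1-\zeta\boldsymbol\xi^{(j)})\quad\text{if }j_h=0.$$
Summing over strings gives $\|p\|^2=S_0^n$ and $\mathbb E\|\boldsymbol p\|^2=S_1^n$, where
$$S_0=\zeta^2\sum_{j=0}^{L-1}b^{2j}+b^{2L},\qquad S_1\ge(1+\omega)\zeta^2\sum_{j=0}^{L-1}b^{2j}+b^{2L}.$$
Here we used $\mathbb E(1-\zeta\boldsymbol\xi)^2\ge b^2$. The choice of $L$ ensures $b^{2L}\le\zeta^2$, while $S_0\ge\zeta/(2-\zeta)\ge\zeta/2$. Consequently,
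$$\frac{S_1}{S_0}\ge1+\omega\Big(1-\frac{b^{2L}}{S_0}\Big)\ge1+\omega(1-2\zeta)\ge(1+\omega)^{1-2\zeta}.\tag{22}$$

*Steady state.* Fix a small $\eta>0$, and still let $c=1$. From any probability vector, the expected mass outside the root after phase 1 is at most $b^\tau$. Later steps do not increase $\ell_1$ distances, and phase 3 does not move mass. For large $\tau$, we therefore have
$$\mathbb E\|\boldsymbol p\|^2\ge S_1^n-\eta/2,\qquad\|p\|^2\le S_0^n+\eta/2$$
throughout phase 3, uniformly in the starting vector.

Choose $T$ so that phase 3 occupies at least a fraction $1-\eta$ of the period $\Pi=\tau+nL+T$. The period is now fixed. By uniform continuity, both inequalities hold with $\eta$ in place of $\eta/2$ for all $c$ close to $1$.

Consider a complete period of (3) beginning at index $t_0$. Its initial mass has mean $\lambda^{t_0}$ and second moment at least $\lambda^{2t_0}$. Conditioning on $\boldsymbol p_{t_0}$ and summing over the period gives
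$$\sum_t\mathbb E\|\boldsymbol p_t\|^2\ge\lambda^{2t_0}\Pi(1-\eta)(S_1^n-\eta),\qquad\sum_t\|p_t\|^2\le\lambda^{2t_0}\Pi(S_0^n+2\eta).$$
The initial incomplete period contributes at most $\Pi$. For every alignment of the periods, the sum of $\lambda^{2t_0}$ over complete periods lies between $\lambda^{2\Pi}/(1-\lambda^{2\Pi})$ and $1/(1-\lambda^{2\Pi})$. These bounds diverge as $c\uparrow1$, and their ratio tends to one. Hence every agent satisfies
$$\liminf_{c\uparrow1}\frac{\mathscr E_k}{\mathscr E_k^o}\ge(1+\omega)\,\frac{(1-\eta)(S_1^n-\eta)}{S_0^n+2\eta}.$$
Letting $\eta\downarrow0$ and using (22) gives $H\ge(1-2\zeta)n$, which is the lower bound in (9). The final assertion follows from $\ln(L+1)=(1+o(1))\ln(1/\zeta)$ and $N\ge L+1$. $\blacksquare$

## References

[1] M. Carpentiero, V. Matta, and A. H. Sayed, "Compressed regression over adaptive networks," arXiv:2304.03638, 2023.

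[2] M. Carpentiero, V. Matta, and A. H. Sayed, "Distributed adaptive learning under communication constraints," arXiv:2112.02129, 2021.

[3] R. Nassif, S. Vlaski, M. Carpentiero, V. Matta, and A. H. Sayed, "Differential error feedback for communication-efficient decentralized learning," arXiv:2406.18418, 2024.

[4] A. Koloskova, S. U. Stich, and M. Jaggi, "Decentralized stochastic optimization and gossip algorithms with compressed communication," *Proc. ICML*, 2019.

[5] M. T. Toghani and C. A. Uribe, "On arbitrary compression for decentralized consensus and stochastic optimization over directed networks," arXiv:2204.08160, 2022.

[6] S. A. Alghunaim and K. Yuan, "CED-EF: Compressed exact diffusion with error feedback for multi-agent learning," arXiv:2608.23013, 2026.

[7] D. Gan, S. Chen, and Y. Wang, "Tracking analysis of compressed-communication distributed adaptive estimation for time-varying parameters," arXiv:2610.39229, 2026.

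[8] P. Frasca and J. M. Hendrickx, "On the mean square error of randomized averaging algorithms," *Automatica*, 2013; arXiv:1111.4572.

[9] D. Elboim, Y. Peres, and R. Peretz, "The asynchronous DeGroot dynamics," arXiv:2209.05764, 2022.

[10] S. Horváth, D. Kovalev, K. Mishchenko, S. U. Stich, and P. Richtárik, "Stochastic distributed learning with gradient quantization and variance reduction," arXiv:1904.05115, 2019.

[11] T. M. Liggett and F. Spitzer, "Ergodic theorems for coupled random walks and other systems with locally interacting components," *Z. Wahrsch. Verw. Gebiete*, vol. 56, 1981.

[12] J. Wang and N. Elia, "Distributed averaging under constraints on information exchange: Emergence of Lévy flights," *IEEE Trans. Autom. Control*, vol. 57, 2012.

[13] K. Oleszkiewicz, "On a nonsymmetric version of the Khinchine–Kahane inequality," in *Stochastic Inequalities and Applications*, Birkhäuser, 2003.

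[14] R. O'Donnell, *Analysis of Boolean Functions*, Cambridge University Press, 2014.
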